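# Tight Caps and a Complexity Dichotomy for Quantitative Muller Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a quantitative Muller game, Player 0 aims to minimize the largest McNaughton score reached by a vertex set of her opponent. If she wins at all, she can keep this score at most two. We determine for which Muller conditions over a finite set of colors she can always keep it at most one. These are exactly the conditions that avoid a pattern of four sets of colors, which we call a fork.

The same pattern determines the complexity of optimal play. For every fixed condition without a fork, the optimal cost is computable in polynomial time. For every fixed condition with a fork, deciding whether Player 0 can ensure cost at most one is ExpTime-complete, even among games that she wins. Forks already occur in a GR(1) condition with three colors.

## 1 Introduction

A winning strategy in a Muller game only has to behave well in the limit. McNaughton's scores [7] measure its behavior on the way there. The score of a set of vertices counts how many times in a row the play has covered that set without leaving it. Weinert [9] takes the largest score attained by a set of Player 1 as the cost of a play, and he solves the resulting quantitative Muller games by a quantitative reduction to vertex-ranked safety games.

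His reduction rests on a *cap*, i.e., a cost that Player 0 can ensure whenever she wins. Fearnley and Zimmermann [3] proved that two is a cap of every such game, and they gave a game in which one is not. Neider, Rabinovich, and Zimmermann [8] turned this bound into a safety game with at most $(n!)^3$ vertices. They also proposed first trying to bound the scores by one, and observed that this method is incomplete.

Little is known about the complexity of finding the optimal cost. The abstract of [9] announces ExpTime-completeness, but for Muller games its text establishes only the upper bound. The qualitative problem does not supply a matching lower bound. It is in P for explicit conditions [5], PSpace-complete for the usual succinct representations [6], and in P for each fixed condition. A gap between winning and playing optimally is known for parity games with costs [10], where the number of colors is part of the input.

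In this work, we treat the cap as a property of the winning condition. Which Muller conditions require the cap two? And if a condition requires it, how hard is it to recognize the games in which Player 0 can do better? The first question is analogous to Zielonka's characterization of the conditions that admit positional strategies [11], but its answer is different.

**Contributions.** A *fork* of a Muller condition $(\mathcal F_0,\mathcal F_1)$ is a triple $(Y,A,B)$ of nonempty sets of colors such that
$$Y\subseteq A\subseteq Y\cup B,\qquad Y,\ Y\cup B\in\mathcal F_0,\qquad A,\ B\in\mathcal F_1 .$$
We show that forks answer both questions, as summarized in Table 1. Since P differs from ExpTime, the optimal cost for a fixed condition is computable in polynomial time if and only if the condition has no fork. Throughout, scores are counted on sets of vertices, as in [3, 8, 9]. The colors only specify which sets belong to Player 1.

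| Condition | Least cap valid for all games | Threshold $0$ | Threshold $1$ | Thresholds $\ge 2$ |
|---|---|---|---|---|
| without a fork | 1 | in P | in P | in P |
| with a fork | 2 | in P | ExpTime-complete | in P |

*Table 1. The classification of fixed conditions with $\mathcal F_0,\mathcal F_1\neq\emptyset$. The last column and the upper bound of two on the cap follow from [3].*

A fork satisfies $A\cup B=Y\cup B\in\mathcal F_0$. Hence parity and Rabin conditions, where $\mathcal F_1$ is closed under union, have none. Generalized Büchi conditions have none either, although they require memory. In contrast, the GR(1) condition "if $a$ occurs infinitely often, then so do $b$ and $c$" has the fork $(\{b\},\{a,b\},\{a,c\})$. Three colors are necessary, since $\emptyset\ne Y\subsetneq A\subsetneq Y\cup B$.

**Structure of this work.** We fix notation in Section 2. In Section 3 we characterize the conditions with cap one. In Section 4 we prove the complexity dichotomy.

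## 2 Preliminaries

An *arena* $(V,V_0,V_1,E,v_I)$ is a finite directed graph without dead ends, together with an initial vertex $v_I$ and a partition of its vertices between Player 0 (she) and Player 1 (he). Plays, strategies, and finite-state strategies are defined as usual [9]. We write $\mathrm{Occ}(\pi)$ for the set of vertices occurring in a word $\pi$.

### 2.1 Muller Games

A *condition* $\mathcal F=(\mathcal F_0,\mathcal F_1)$ is a partition of the nonempty subsets of a finite set $C$ of colors. An *$\mathcal F$-game* is an arena with a coloring $\lambda\colon V\to C$. Player $i$ wins a play if the set of colors seen infinitely often is in $\mathcal F_i$. These games are determined, and for fixed $\mathcal F$ they can be solved in polynomial time [4, 11]. The *children* of a set $R\in\mathcal F_i$ are the maximal subsets of $R$ in $\mathcal F_{1-i}$.

A *subarena* is a nonempty set $G\subseteq V$ in which every vertex has a successor. We call it *won* if Player 0 wins the game restricted to $G$ from each of its vertices. The attractor $\mathrm{Attr}_i^G(U)$ consists of the vertices from which Player $i$ can force a visit to $U$ within $G$. The *distance* of such a vertex is the number of moves needed to do so. If $G$ is won, then $G\setminus \mathrm{Attr}^G_0(U)$ is empty or won, since Player 0 cannot leave it within $G$.

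The following lemma is the core of Zielonka's algorithm [11]; see also [2].

**Lemma 1.** *Let $G$ be won and $\lambda(G)\subseteq R\in\mathcal F_1$. There are a child $R'$ of $R$ and a won subarena $U\subseteq G$ such that $\lambda(U)\subseteq R'$ and Player 1 has no move from $U$ to $G\setminus U$.*

*Proof.* For each child $R'$, let $G_{R'}$ be the complement in $G$ of Player 1's attractor to the vertices colored outside $R'$. If Player 0's winning region in some $G_{R'}$ is nonempty, take it as $U$.

Otherwise, Player 1 cycles through the children. He plays a winning strategy inside $G_{R'}$ and attracts outside it, and he proceeds to the next child on seeing a color outside $R'$. Either the play eventually stays in one $G_{R'}$, or its recurring colors lie in no child. He wins in both cases, a contradiction. ∎

### 2.2 Quantitative Muller Games

A nonempty set $F\subseteq V$ is *bad* if $\lambda(F)\in\mathcal F_1$. The *cost* of a play is the supremum of all $k\ge 0$ such that the play has an infix $\pi_1\cdots\pi_k$ in which all $\mathrm{Occ}(\pi_i)$ equal the same bad set. This is the quantitative Muller condition of [9], with scores written as in [3]. Plays won by Player 1 have infinite cost.

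The cost of a strategy for Player 0 is the supremum of the costs of the plays consistent with it. The *$b$-threshold problem* asks whether she has a strategy of cost at most $b$. The number $b$ is a *cap* of a game if she has such a strategy provided that she wins the game.

**Proposition 2 ([3, 8, 9]).** *Two is a cap of every $\mathcal F$-game. For fixed $\mathcal F$, every threshold problem is in ExpTime.*

A *square* is an infix $\pi\pi'$ with $\mathrm{Occ}(\pi)=\mathrm{Occ}(\pi')\ne\emptyset$. It is *bad* if this set is bad. Thus a play has cost at most one if and only if it contains no bad square. Every vertex of a square occurs in it at least twice.

In lower bounds, it is convenient to label vertices with nonempty sets of colors and to let $\lambda(F)$ be the union of the labels.

**Lemma 3.** *A game labeled with sets of colors can be transformed in polynomial time into an $\mathcal F$-game with the same winner and the same answer to the 1-threshold problem.*

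*Proof.* Replace each vertex $v$ by a path $v^1\cdots v^k$ that lists its label. This path is entered at $v^1$ and left at $v^k$, and it belongs to the owner of $v$. Plays and strategies correspond, and recurring colors are preserved. A square expands to a square with the same colors.

Conversely, the infix from one occurrence of $v^i$ to the next covers the whole path of $v$. Hence the vertex set of a square in the new game is a union of whole paths. Keeping only the vertices $v^1$ yields a square of the original play with the same colors. ∎

## 3 Conditions with Cap One

**Theorem 4.** *One is a cap of all $\mathcal F$-games if and only if $\mathcal F$ has no fork. In that case, whenever Player 0 wins, she has a strategy of cost at most one with at most $|C|!$ memory states.*

The cap cannot be lowered further if both $\mathcal F_0$ and $\mathcal F_1$ are nonempty. To see this, consider a path whose colors form a set in $\mathcal F_1$, leading to a cycle whose colors form a set in $\mathcal F_0$.

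The necessity of excluding forks follows from a variant of the example in [3].

**Lemma 5.** *If $\mathcal F$ has a fork, then one is not a cap of all $\mathcal F$-games.*

*Proof.* Let $(Y,A,B)$ be a fork. Take vertices $x,y,z$ labeled with $A\setminus Y$, $Y$, and $B$. At the initial vertex $x$, Player 0 moves to $y$ or $z$. At $y$, Player 1 moves to $y$ or $x$. The vertex $z$ leads to $x$.

Player 0 wins by alternating between her two moves. Every winning strategy eventually moves to $y$, since $B\in\mathcal F_1$. Player 1 then produces the bad square $xy\,yx$. Lemma 3 concludes the proof. ∎

For the converse we use Zielonka's recursive strategy. As in the construction of Fearnley and Zimmermann [3], the choice of a child depends on the recent history of the play.

Fix an order on the subsets of $C$ and a word $\gamma$ that enumerates $C$. Let $R\in\mathcal F_0$ have children and let $\pi\in V^*$. We define $B_R(\pi)$ as the child of $R$ that contains the longest suffix of the color sequence $\gamma\lambda(\pi)$, breaking ties by the fixed order. This choice has two properties.

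- **(B1)** If the colors of a suffix of $\pi$ lie in some child of $R$, then they lie in $B_R(\pi)$.
- **(B2)** If $\lambda(v)\in B_R(\pi)$, then $B_R(\pi v)=B_R(\pi)$.

The second holds because appending $v$ extends the suffix of each child containing $\lambda(v)$ by one letter and makes the suffixes of all other children empty.

For every won subarena $G$ and every $R\supseteq\lambda(G)$, we define a strategy $\sigma_{G,R}$ by induction on $|R|$. It is defined on all words ending in $G\cap V_0$, and it moves within $G$.

*Case $R\in\mathcal F_1$.* Let $G_1=G$. While $G_l\neq\emptyset$, apply Lemma 1 to $G_l$ to obtain $R_l$ and $U_l$, and let $G_{l+1}=G_l\setminus\mathrm{Attr}_0^{G_l}(U_l)$. The strategy follows $\sigma_{U_l,R_l}$ on $U_l$ and attracts to $U_l$ on the rest of $G_l\setminus G_{l+1}$.

The *height* of a vertex in $G_l\setminus G_{l+1}$ is the pair consisting of $l$ and its distance to $U_l$. Along a consistent path in $G$, the height never increases lexicographically. It strictly decreases with every move from a vertex outside the sets $U_l$.

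*Case $R\in\mathcal F_0$.* If $R$ has no children, the strategy makes fixed moves within $G$. Otherwise, for each child $B$ let
$$G_B=G\setminus\mathrm{Attr}_0^G(\{v\in G\mid\lambda(v)\notin B\}).$$
Given $\pi$, let $B=B_R(\pi)$. If $\pi$ ends in $G_B$, the strategy follows $\sigma_{G_B,B}$. Otherwise it makes the attractor move, or a fixed move within $G$ if the distance is zero.

**Lemma 6.** *Let $\mathcal F$ have no fork, let $W$ be Player 0's winning region, and let $v_I\in W$. No play consistent with $\sigma_{W,C}$ contains a bad square.*

*Proof.* Suppose that a consistent play $v_0v_1\cdots$ contains a bad square with halves $v_s\cdots v_m$ and $v_{m+1}\cdots v_t$. Let $A\in\mathcal F_1$ be its set of colors. We follow this square down the recursion.

A *frame* is a tuple $(G,R,i,k)$ such that $\sigma_{G,R}$ is defined, $s\le i\le m<k\le t$, and the following hold.

- **(F1)** The path $v_i\cdots v_k$ lies in $G$, and its moves agree with $\sigma_{G,R}$ applied to the whole play prefix. None of $v_{k+1},\dots,v_t$ lies in $G$.
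- **(F2)** $A\subseteq R$.
- **(F3)** Every $Y\in\mathcal F_0$ with $\lambda(\{v_i,\dots,v_m\})\subseteq Y\subseteq R$ satisfies $Y\cup A\in\mathcal F_0$.

The tuple $(W,C,s,t)$ is a frame. Choose a frame $(G,R,i,k)$ with $|R|$ minimal. By (F1), each of $v_i,\dots,v_m$ recurs among $v_{m+1},\dots,v_k$. We obtain a contradiction by constructing a frame for a child of $R$.

First, let $R\in\mathcal F_1$. The height is constant from position $i$ up to a recurrence of $v_i$ after position $m$. Hence this part of the play lies in a single $U_l$. Since the height never increases, the positions in $[i,k]$ that visit $U_l$ form an interval $[i,k']$ with $k'>m$.

Applying (F3) to $R_l$ gives $R_l\cup A\in\mathcal F_0$. By (F2) and the maximality of $R_l$, we obtain $A\subseteq R_l$. Property (F3) is inherited, so $(U_l,R_l,i,k')$ is a frame.

Now let $R\in\mathcal F_0$. By (F2), some child of $R$ contains $A$. Write $B_p=B_R(v_0\cdots v_p)$ and $B'=B_m$. By (B1) we have $A\subseteq B'$, so (B2) gives $B_p=B'$ for $m\le p\le t$. Let $i'\geq i$ be minimal such that $B_p=B'$ for all $p\in[i',m]$.

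No color outside $B'$ occurs in $[i',k]$. Hence, once the play is outside $G_{B'}$ in this interval, its attractor distance strictly decreases until position $k$. Since $v_{i'},\dots,v_m$ recur, they lie in $G_{B'}$, and the positions in $[i',k]$ that visit $G_{B'}$ form an interval $[i',k']$ with $k'>m$. Thus $(G_{B'},B',i',k')$ satisfies (F1) and (F2). If $i'=i$, it inherits (F3).

If $i'>i$, let $B=B_{i'-1}\ne B'$. By (B2) we have $\lambda(v_{i'})\notin B$. By (B1), the colors of $v_s,\dots,v_{i'-1}$ lie in $B$. Consider $Y\in\mathcal F_0$ with $\lambda(\{v_{i'},\dots,v_m\})\subseteq Y\subseteq B'$. Then $B\subsetneq Y\cup B\subseteq R$, so $Y\cup B\in\mathcal F_0$ by the maximality of $B$.

Every color of $A$ occurs in the first half of the square, so $A\subseteq Y\cup B$. If $Y\cup A$ were in $\mathcal F_1$, then $(Y,Y\cup A,B)$ would be a fork. Hence (F3) holds in this case as well. ∎

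*Proof of Theorem 4.* The equivalence follows from Lemmas 5 and 6. The strategy $\sigma_{W,C}$ depends only on the current vertex and on the sets $B_R(\pi)$. These sets are determined by the order of the last occurrences of the colors in $\gamma\lambda(\pi)$, i.e., by a latest appearance record [4]. There are $|C|!$ such orders. ∎

## 4 The Complexity of Optimal Play

We now show that every fork makes optimal play as hard as Proposition 2 allows.

**Theorem 7.** *Fix a condition $\mathcal F$.*

1. *For every $b\ne1$, the $b$-threshold problem for $\mathcal F$-games is in P.*
2. *If $\mathcal F$ has no fork, then the 1-threshold problem is in P.*
3. *If $\mathcal F$ has a fork, then the 1-threshold problem is ExpTime-complete under polynomial-time many-one reductions, even when restricted to games won by Player 0.*

The main task is the lower bound. As in Lemma 5, Player 0 will have to visit a vertex labeled with $Y$, which we call a test. Player 1 then takes a self-loop and tries to revisit exactly the vertices of a suffix of the play. He gets only one pass through the arena to do so. If Player 0 forces the suffix to span two earlier passes, then he succeeds only if these passes agree with each other.

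We first show that enforcing such agreement suffices to simulate alternating polynomial space.

### 4.1 Consistency Games

A *formula game* consists of CNF formulas $\varphi_0(\vec x,\vec x',\vec z)$ and $\varphi_1(\vec x,\vec x',\vec z)$ and an initial position $c_0\in\{0,1\}^n$. A position is *final* if its first bit is 1, and $c_0$ is not final. At a nonfinal position $c$, Player 0 picks $\beta\in\{0,1\}$. Player 1 then picks a position $c'$ for which $\varphi_\beta(c,c',\vec z)$ is satisfiable. He loses if there is none, and he wins on reaching a final position. We only consider instances in which no play repeats a position.

Deciding whether Player 0 wins such a game is ExpTime-hard. Indeed, the complement of any language in ExpTime is decided by an alternating polynomial-space machine with binary branching, all of whose computations halt [1]. Take its configurations as positions. Accepting configurations are final, and rejecting ones have no successor. The bit $\beta$ resolves universal choices, and Player 1 resolves existential ones. The variables $\vec z$ allow us to express the successor relation in CNF.

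A *consistency game* consists of a finite set of actions, a CNF $\Phi_\alpha$ for each action $\alpha$, an initial CNF $\Phi_\iota$, and a distinguished variable $f$. A set of literals is *consistent* if it contains no complementary pair. It *meets* a CNF if it intersects every clause.

In round 0, Player 1 presents a consistent set $L_0$ that meets $\Phi_\iota$. In round $t\ge1$, Player 0 picks an action $\alpha_t$. Player 1 then presents a set $L_t$ that meets $\Phi_{\alpha_t}$ and for which $L_{t-1}\cup L_t$ is consistent. His aim is to present a set containing the literal $f$.

**Lemma 8.** *From a formula game, one can construct in polynomial time a consistency game with the following properties.*

1. *If Player 1 wins the formula game, then he has a strategy that presents $f$ after finitely many rounds.*
2. *If Player 0 wins the formula game, then she has a strategy under which no presented set contains $f$ and Player 1 is unable to move in some round $t\le 2^n$.*

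*Proof.* For each $p\in\mathbb Z_3$, take a variable $s_p$ and copies $\vec x^{\,p}$ and $\vec z^{\,p}$ of $\vec x$ and $\vec z$. The formula $\Phi_\iota$ consists of unit clauses stating $\neg f$, $\neg s_0$, and $\vec x^{\,0}=c_0$. The actions are the pairs $(p,\beta)$. We obtain $\Phi_{(p,\beta)}$ by adding the literal $s_p$ to each of the following clauses:

- the clauses of $\varphi_\beta(\vec x^{\,p},\vec x^{\,p+1},\vec z^{\,p})$,
- the clause $\{\xi,\neg\xi\}$ for each variable $\xi$ in these three vectors, and
- the clauses $\{\neg f\}$ and $\{\neg s_{p+1},x_1^{p+1}\}$.

1) Player 1 first presents exactly the literals of $\Phi_\iota$. Suppose that his last set contains $\neg s_p$ and that Player 0 picks $(p,\beta)$. He keeps the position assigned to $\vec x^{\,p}$, assigns to $\vec x^{\,p+1}$ the successor chosen by his winning strategy, and assigns a witness to $\vec z^{\,p}$. He presents these assignments together with $\neg f$, and he adds $\neg s_{p+1}$ unless the new position is final. This is legal, because his last set mentions neither $\vec x^{\,p+1}$ nor $\vec z^{\,p}$.

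At the latest after a final position is reached, Player 0 picks an action $(p,\beta)$ such that $\neg s_p$ is not in his last set. He then presents $\{s_p\}$, and he answers her next action $(p',\beta')$ with $\{s_{p'},f\}$.

2) Player 0 maintains the following invariant, where $p=t\bmod 3$. The set $L_t$ contains $\neg f$ and $\neg s_p$, and it assigns to $\vec x^{\,p}$ the position $c_t$ of a play consistent with her winning strategy. She picks $(p,\beta)$, where $\beta$ is prescribed by that strategy.

A legal answer does not contain $s_p$, so it meets all clauses listed above. It therefore assigns $c_t$ to $\vec x^{\,p}$ and a legal successor $c_{t+1}$ to $\vec x^{\,p+1}$. This successor is not final, so the invariant is preserved. Since positions do not repeat, round $2^n$ cannot be completed. ∎

### 4.2 The Arena

Fix a fork $(Y,A,B)$ and let $X=A\setminus Y$. Then
$$X\neq\emptyset,\qquad X\cup Y=A\in\mathcal F_1,\qquad X\cup B=B\in\mathcal F_1,\qquad Y,\ X\cup Y\cup B\in\mathcal F_0 .$$
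The fork does not tell us to which player $X$ belongs, and one part of the construction depends on this.

Take a consistency game from Lemma 8 and order its variables. The *entries* are the symbol $\iota$ and the triples $(\alpha,j,\ell)$ consisting of an action $\alpha$, a *parity* $j\in\{0,1\}$, and a *level* $\ell\in\{0,\dots,n\}$. We write $\Phi_{(\alpha,j,\ell)}=\Phi_\alpha$ and $\bar\jmath=1-j$. Let $T$ be the set of all entries, and let $T_j$ consist of $\iota$ and the entries of parity $j$.

The family $\mathcal K$ consists of the following sets of vertices:

- the set $T$,
- the set $\kappa\cup(T\setminus\{a\})$ for each entry $a$ and each clause $\kappa$ of $\Phi_a$, and
- if $X\in\mathcal F_0$, the sets $T_0\cup\{r_0\}$ and $T_1\cup\{r_1\}$, with $r_0,r_1$ as defined below.

The game $\mathcal G$ has the following vertices, where $j\in\{0,1\}$ and $K\in\mathcal K$.

| Vertex | Owner | Successors |
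|---|---|---|
| $v_I$ | 1 | $\iota$ |
| an entry | 1 | $q_0,q_1$ |
| *guard* $q_j$ | 0 | $o_j,w_j$ |
| $e$ | 1 | all literals, $d$ |
| a literal | 1 | all literals of later variables, $d$ |
| $d$ | 0 | $u$, all $w_K$ |
| $u$ | 1 | $h_0,h_1,h_\bot$ |
| *hub* $h_j$ | 0 | $v_I$, all entries $(\alpha,j,\ell)$ |
| *hub* $h_\bot$ | 0 | $v_I,w_\bot$ |
| *test* $w_j$ | 1 | $w_j$, all vertices of $T_j$, all $w_K$ |
| *test* $w_K$ | 1 | $w_K$, all vertices of $K$, $w_\bot$ |
| *test* $w_\bot$ | 1 | $w_\bot$, the literal $f$ |

The *clock* connects the entries to $e$. It consists of the guards, two *markers* $o_0,o_1$ of Player 1, and the following vertices and edges.

- If $X\in\mathcal F_1$, there is one further vertex $g$ of Player 0, and
$$o_0\to q_1,\qquad o_j\to g,\qquad g\to o_0,o_1,e .$$
- If $X\in\mathcal F_0$, there are vertices $g_0,g_1$ of Player 0 and $r_0,r_1$ of Player 1, and
$$r_0\to q_1,\qquad o_j\to r_j,\qquad g_j\to o_j,r_j,\qquad r_j\to g_0,g_1,e .$$

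We label $v_I$ with $B$ and the tests with $Y$. All other vertices are *ordinary* and are labeled with $X$. The construction takes polynomial time.

Player 0 *calls* a test by moving to it. A *round* is a path of ordinary vertices from an entry to the next visit of $d$. The literals on a round form a consistent set, and every consistent set is obtained from some path from $e$ to $d$.

**Lemma 9.** *Player 0 wins $\mathcal G$.*

*Proof.* She calls $w_T$ at the first visit to $d$ after each visit to $v_I$, and she calls no other test. She moves from $g$ to $e$, from $g_j$ to $r_j$, and from every hub to $v_I$.

If $v_I$ recurs, then so do tests, and the recurring colors are $Y\cup B$. Otherwise the play eventually stays among the tests or in the clock. If $X\in\mathcal F_1$, it cannot stay in the clock, since her moves make the clock acyclic. ∎

### 4.3 A Strategy for Player 1

**Lemma 10.** *If Player 1 wins the formula game, then he can enforce cost at least two in $\mathcal G$.*

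*Proof.* Player 1 traverses the clock in one of two ways. Below, $j$ is the parity of the entry, with $j=0$ for $\iota$. Brackets and stars denote choices of Player 0, and $o$ stands for either marker.

| | $X\in\mathcal F_1$ | $X\in\mathcal F_0$ |
|---|---|---|
| *short* | $q_jo_j\,g\,(o\,g)^*$ | $q_jo_jr_j\;g_{\bar\jmath}[o_{\bar\jmath}]r_{\bar\jmath}$ |
| *full* | $q_0o_0\,q_1o_1\,g\,(o\,g)^*$ | $q_0o_0r_0\;q_1o_1r_1\;g_j[o_j]r_j\;g_{\bar\jmath}[o_{\bar\jmath}]r_{\bar\jmath}$ |

A full traversal covers the whole clock. Player 0 can prevent a traversal only by calling a test at a guard or by returning to $g$ forever. The latter has infinite cost, since it occurs only if $X\in\mathcal F_1$. We disregard it from now on.

A round with entry $a$ is *proper* if its traversal is short or full and its literals meet $\Phi_a$. Its *tail* is the part after the last visit to $g$, $g_0$, or $g_1$. By the definition of $\mathcal K$, every $K\in\mathcal K$ contains the entry of a proper round or intersects its tail. All squares produced below have the colors $X\cup Y$ and are therefore bad.

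We call a path $\pi$ *replayable* if

- its first vertex is ordinary or a test, and all its other vertices are ordinary,
- its vertices of Player 0 are among $q_0,q_1,d$, and
- every test that can be called from a vertex of $\pi$ has an edge to the first vertex of $\pi$.

*Claim 1. If Player 0 calls a test $w$ at the end of a replayable path $\pi$, then Player 1 can force a bad square.*

We use induction on $|\pi|$. Player 1 takes the self-loop of $w$ and then follows $\pi$. Each of $q_0,q_1,d$ has only one ordinary successor. Thus either the square $\pi w\,w\pi$ is completed, or Player 0 calls a test at the end of a proper prefix of $\pi$. That prefix is replayable, so the induction hypothesis applies.

In particular, Claim 1 applies if Player 1 starts a full round directly from some $w_K$ and Player 0 calls a test at a guard. The path from the last visit of $w_K$ to that guard is replayable, due to the edges $w_j\to w_K$.

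*Claim 2. Suppose that Player 0 calls $w_K$ at the end of a proper round. If $K$ intersects the tail or the round is full, then Player 1 can force a bad square.*

He first takes the self-loop. If $K$ contains a vertex of the tail, he moves there and repeats the rest of the tail. Player 0 has no move before the square is completed at $d$. Otherwise, the round is full and $K$ contains its entry. He then plays a full round with the same entry and the same literals. Either Claim 1 applies, or this round has the same vertex set as the previous one and completes a square.

We now describe his strategy. After each visit to $v_I$, he restarts the strategy from Lemma 8. He plays a full round from $\iota$ with the literals $L_0$. At $u$ he alternates between $h_0$ and $h_1$. When Player 0 picks an entry $(\alpha_t,j,\ell)$, he plays a short round with the literals $L_t$. Once $f\in L_t$, he moves from $u$ to $h_\bot$ instead. All these rounds are proper.

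If Player 0 never calls a test, then $v_I$ recurs. The recurring colors are then $B$, and the cost is infinite. Otherwise, consider her first call.

*A call at a guard.* The path from the current entry to that guard is replayable, because the entry belongs to $T_j$ for each guard $q_j$ on it. Claim 1 applies.

*A call of $w_K$ at the end of round $t$.* By Claim 2, we may assume that $t\ge1$ and that $K$ contains the current entry $a$. Let $j$ be its parity. Round $t-1$ is full or has parity $\bar\jmath$, so it visits $q_{\bar\jmath}$. Let $\pi$ be the part of the play from that visit to the end of round $t$. By the table of traversals, $\mathrm{Occ}(\pi)$ consists exactly of the whole clock and
$$\{a,e,d,u,h_j\}\cup L_{t-1}\cup L_t .$$

Player 1 takes the self-loop and plays a full round from $a$ with the literals $L_{t-1}\cup L_t$. This set is consistent and meets $\Phi_a$, so the round exists and is proper. If Player 0 calls a test at a guard or at $d$, then Claim 1 or Claim 2 applies. Otherwise the play continues to $u$, and he completes a square by moving to $h_j$.

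*A call of $w_\bot$.* The play ends in $f\cdots d\,u\,h_\bot w_\bot$, where $f\cdots d$ is a suffix of the last round. Player 1 takes the self-loop and repeats $f\cdots d$. The path $w_\bot f\cdots d$ is replayable, due to the edges $w_K\to w_\bot$. Thus Claim 1 applies if Player 0 calls a test at $d$. Otherwise he completes a square with $u\,h_\bot$. ∎

### 4.4 A Strategy for Player 0

If $X\in\mathcal F_1$, then Player 0 must also avoid squares of ordinary vertices, for exponentially many rounds. The levels serve this purpose. Let $\nu(t)$ be the exponent of two in $t\ge1$. Between any two numbers with the same value of $\nu$ lies one with a larger value. This classical ruler sequence is also used in [3] to construct long words with small scores.

**Lemma 11.** *If Player 0 wins the formula game, then she has a strategy of cost at most one in $\mathcal G$.*

*Proof.* A *session* is the part of a play after a visit to $v_I$ and before the next one, if there is a next one. Player 0 calls at most one test per session. The *main part* of a session precedes this call. We number its rounds from zero and let $L_t$ be the set of literals on round $t$. In the main part, she plays as follows.

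1. At $q_j$, she calls $w_j$ if the current entry is not in $T_j$. Otherwise she moves to $o_j$.
2. She moves from $g$ to $e$ and from $g_j$ to $r_j$.
3. At the end of round $t$, she calls $w_K$ for some $K\in\mathcal K$ that is disjoint from the round, if there is one.
4. If there is none, she calls $w_T$ if $t\ge1$ and $L_{t-1}\cup L_t$ is inconsistent. Otherwise she moves to $u$.
5. At $h_\bot$, she calls $w_\bot$.
6. At $h_j$ after round $t$, she moves to $(\alpha_{t+1},j,\nu(t+1))$, where $\alpha_{t+1}$ is prescribed by her strategy from Lemma 8.

Suppose that she moves to $u$ after a round $t$ with entry $a$. Then this round intersects all sets $\kappa\cup(T\setminus\{a\})$ for clauses $\kappa$ of $\Phi_a$, so $L_t$ meets $\Phi_a$. Hence $L_t$ is a legal move in the consistency game. By Lemma 8, we have $f\notin L_t$ and $t+1\le2^n$. In particular, the level in rule 6 exists.

After her call, she plays as follows for the rest of the session. She calls no further test, moves from every hub to $v_I$, and moves from $g_j$ to $o_j$. At $g$, she moves to a marker that has not been visited since the call if there is one, and to $e$ otherwise.

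A session thus consists of the main part, a contiguous block of tests, and a *final part* of ordinary vertices, unless it remains in an earlier part forever. The final part contains an entry at most as its first vertex, and its literals are consistent.

We show that no square is bad. A square containing $v_I$ contains a complete session and hence a test. Its colors are $Y\cup B\in\mathcal F_0$. A square consisting of tests has the colors $Y\in\mathcal F_0$. Two cases remain.

*Squares of ordinary vertices.* These are bad only if $X\in\mathcal F_1$, so assume this. Consider first a square in a main part. No vertex repeats there without an entry in between, so the square contains an entry. It does not contain $\iota$, which occurs only once. An entry of maximal level in the square occurs twice. By rule 6, an entry of larger level lies between the two occurrences, a contradiction.

In a final part, some marker is visited before $g$ is reached. Hence Player 0 moves from $g$ to a marker at most once, and that marker occurs only once in the final part. Every repetition of a vertex encloses this move. So the final part contains no square either.

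*Squares of tests and ordinary vertices.* Such a square lies in one session. Both halves intersect the block of tests, and both contain ordinary vertices. The block is therefore split between the halves into two parts with the same vertex set. Apart from self-loops, the graph on the tests is acyclic, so the block consists only of the called test $w$.

We obtain a suffix $\mu$ of the main part and a prefix $\mu'$ of the final part with
$$\mathrm{Occ}(\mu)=\mathrm{Occ}(\mu')\neq\emptyset,$$
where the first vertex $v$ of $\mu'$ is an ordinary successor of $w$. Let $a$ be the last entry of the main part.

Suppose that $w$ was called by rule 1, 3, or 5. Then the main part contains no ordinary successor of $w$ from the last visit of $a$ onwards. For rule 5 this holds because $f\notin L_t$. Hence $v\neq a$, and $\mu$ contains $a$ because it contains $v$. So $\mu'$ contains an entry after its first vertex, which is impossible.

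Finally, suppose that $w=w_T$ was called by rule 4 after round $t\geq1$. Then $v$ is an entry, so $\mu$ contains all of round $t$. Let $j$ be the parity of $a$. By rules 1 and 2, round $t$ does not visit $o_{\bar\jmath}$. We claim that $\mu'$ does.

- If $X\in\mathcal F_1$, then $\mu'$ leads from an entry to $e$. Player 0 moves to $e$ only after both markers have been visited.
- If $X\in\mathcal F_0$, then round $t$ intersects $T_{\bar\jmath}\cup\{r_{\bar\jmath}\}$, since rule 3 did not apply. Thus it contains $r_{\bar\jmath}$, and so does $\mu'$. On $\mu'$, the predecessor of $r_{\bar\jmath}$ is $o_{\bar\jmath}$.

Consequently $\mu$ contains $o_{\bar\jmath}$, and so it reaches back into the clock of an earlier round. It therefore contains the inconsistent set $L_{t-1}\cup L_t$. This contradicts the consistency of the literals on $\mu'$. ∎

*Proof of Theorem 7.* 1) For $b\ge2$, Proposition 2 reduces the problem to solving the Muller game. A play has cost zero if and only if no nonempty infix has its set of colors in $\mathcal F_1$. To check this, it suffices to store the colors seen so far, most recent first. The nonempty initial segments of this list are the color sets of the nonempty suffixes of the play prefix. For fixed $\mathcal F$, this yields a safety game of linear size.

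2) By Theorem 4, the problem amounts to solving the Muller game.

3) Membership is Proposition 2. By Lemmas 10 and 11, Player 0 wins the formula game if and only if she has a strategy of cost at most one in $\mathcal G$. By Lemma 9, she always wins $\mathcal G$. Lemma 3 turns $\mathcal G$ into an $\mathcal F$-game and preserves both properties. ∎

## 5 Conclusion

We have classified the Muller conditions over finitely many colors by their caps and by the complexity of their threshold problems. Without a fork, Player 0 can always keep the scores of her opponent at most one when she wins, and the optimal cost for a fixed condition is computable in polynomial time. With a fork, distinguishing cost at most one from cost two is ExpTime-complete, while all other thresholds remain in P. Thus the exponential-time algorithm of [9] can be replaced by a polynomial-time one exactly for the fixed conditions without a fork.

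Our strategies of cost at most one use up to $|C|!$ memory states. The memory required merely to win is characterized by the Zielonka tree of the condition [2] and is often much smaller. We leave open whether, for conditions without a fork, that amount of memory also suffices to ensure cost at most one.

## References

1. A. K. Chandra, D. C. Kozen, L. J. Stockmeyer. Alternation. *J. ACM* 28(1), 1981.
2. S. Dziembowski, M. Jurdziński, I. Walukiewicz. How much memory is needed to win infinite games? *LICS*, 1997.
3. J. Fearnley, M. Zimmermann. Playing Muller games in a hurry. *Int. J. Found. Comput. Sci.* 23(3), 2012. arXiv:1006.1410.
4. Y. Gurevich, L. Harrington. Trees, automata, and games. *STOC*, 1982.
5. F. Horn. Explicit Muller games are PTIME. *FSTTCS*, 2008.
6. P. Hunter, A. Dawar. Complexity bounds for regular games. *MFCS*, 2005.
7. R. McNaughton. Playing infinite games in finite time. In *A Half-Century of Automata Theory*, World Scientific, 2000.
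8. D. Neider, R. Rabinovich, M. Zimmermann. Down the Borel hierarchy: Solving Muller games via safety games. *Theor. Comput. Sci.* 560, 2014. arXiv:1210.2457.
9. A. Weinert. Quantitative reductions and vertex-ranked infinite games (full version). arXiv:1704.00904.
10. A. Weinert, M. Zimmermann. Easy to win, hard to master: Optimal strategies in parity games with costs. *Log. Methods Comput. Sci.* 13(3), 2017. arXiv:1604.05543.
11. W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theor. Comput. Sci.* 200, 1998.
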